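# A Short Convergence Proof for Entropy-Adaptive Federated Learning over Wireless Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Entropy-Adaptive Federated Learning (EA-FL), due to Hamidi and Liang, penalizes the entropy of quantized local updates. Its published convergence proof for one local step uses seven lemmas, including a second-derivative estimate for the entropy, and the proof for several steps is deferred. We obtain both bounds, with smaller constants, from one descent inequality for the unregularized loss. With one local step the entropy plays no role. With several steps, it is handled by one elementary lemma. The scope has one restriction: the original analysis asserts that channel errors have mean zero, and we make its channel model an explicit hypothesis. This hypothesis holds on error-free links and cannot be dropped, since we show that both published bounds fail for plain decoding over a binary symmetric channel. We also give corrected bounds for that channel.**

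## I. Introduction

Clients in federated learning (FL) often quantize and entropy code their updates before sending them to the parameter server (PS). Hamidi and Liang [1] proposed EA-FL, which adds the entropy of the quantized update to each local loss. Their main results bound the average squared gradient norm for $K=1$ local step [1, Theorem 1] and for $K>1$ steps [1, Theorem 2].

Their proof tracks the regularized loss. It therefore needs the entropy to be smooth, and it passes through an auxiliary unquantized model, seven lemmas and two corollaries. The proofs of the last lemma and of the second theorem are left to a longer version.

We track the unregularized loss instead. Every round starts from the zero update, which minimizes the entropy, so the two losses have the same value and gradient at every point where the theorems evaluate them. The entropy then enters only as a bounded perturbation of the local steps after the first.

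Our contributions are the following.

- For $K=1$, we prove a stronger form of [1, Theorem 1] in a few lines, with no entropy estimate and no auxiliary model.
- For $K>1$, the same inequality and one short lemma give a stronger form of [1, Theorem 2]. We use no second derivatives and place no restriction on the step size.
- Both proofs use the zero-mean channel model of [1]. We show that a binary symmetric channel (BSC) need not satisfy this model, and that the published bounds are then false. We also prove what does hold over a BSC.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\boldsymbol w[d]$ for entry $d$ of $\boldsymbol w$. The symbol $\mathbb E_t$ denotes expectation given the history at the start of round $t$.

## II. Related Works

Summing a descent inequality is the classical way to analyze nonconvex stochastic gradient descent (SGD) [2]. QSGD [3] treats unbiased quantization as additional variance, and FedPAQ [4] combines quantization with local steps. Bounding local drift by the gradient second moment is also standard [5], as is the analysis of biased gradients [6]. The nonconvex bounds in [5], [6] restrict the step size and double the leading term, so they do not directly give [1, Theorem 1].

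The closest argument to ours is the analysis of FedProx by Yuan and Li [7]. There, too, the local penalty is centered at the global model, descent is measured on the unpenalized loss, and a gradient bound controls the error term. We claim none of these techniques. What we add is their use to remove the smoothness analysis from [1], which is the only earlier analysis of EA-FL that we know, and Lemma 1, which recovers its constants.

Qu et al. [8] pointed out that bit errors bias a decoded model, and Ul Abrar and Michelusi [9] studied the bias caused by unequal links. Our counterexample combines these effects and resembles the Huber-loss example in [6].

## III. System Model

### A. FL System

There are $M$ clients with losses $f_m:\mathbb R^D\to\mathbb R$ and weights $\alpha_m\ge0$ that sum to one. The global loss is $f=\sum_m\alpha_mf_m$.

In round $t=0,\dots,T-1$, client $m$ takes $K$ local steps from the global model $\boldsymbol w^t$. Let $\boldsymbol\delta_m^{t,\tau}$ be its displacement after $\tau$ steps, so that $\boldsymbol\delta_m^{t,0}=\boldsymbol0$. The client quantizes and sends $\boldsymbol\delta_m^t\triangleq\boldsymbol\delta_m^{t,K}$. The PS decodes it as $\widetilde{\mathsf Q}(\boldsymbol\delta_m^t)$ and sets

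$$\boldsymbol w^{t+1}=\boldsymbol w^t+\sum_m\alpha_m\widetilde{\mathsf Q}(\boldsymbol\delta_m^t).\tag{1}$$

### B. Quantized FL Mechanism

*1) Quantization:* Client $m$ uses a prescribed number $q=q_m^t$ of bits per magnitude. Put $s=2^q-1$ and $r=\|\boldsymbol\delta\|_\infty$, with indices omitted when they are clear. The quantizer $\mathsf Q$ rounds each entry of $\boldsymbol\delta$ at random to a neighboring level $jr/s$, $j\in\{-s,\dots,s\}$, so as to preserve its mean. Also, $\mathsf Q(\boldsymbol0)=\boldsymbol0$.

Each rounded entry has variance at most $r^2/(4s^2)$, and $r\le\|\boldsymbol\delta\|$. Hence

$$\mathbb E\,\mathsf Q(\boldsymbol\delta)=\boldsymbol\delta,\qquad\mathbb E\|\mathsf Q(\boldsymbol\delta)\|^2\le\Big(1+\frac D{4s^2}\Big)\|\boldsymbol\delta\|^2.\tag{2}$$

*2) Channel Model:* The channel error is $\boldsymbol n_m^t=\widetilde{\mathsf Q}(\boldsymbol\delta_m^t)-\mathsf Q(\boldsymbol\delta_m^t)$. For bit-flip probability $p=p_m^t$, the analysis in [1] assigns it mean zero and second moment $C_m^tr^2$, where

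$$C_m^t=\big[1-(1-p)^q\big]\frac{D(2^q+1)}{3s^2}.\tag{3}$$

We allow any constants $C_m^t\ge0$ and define

$$\overline Q_m^t=\frac D{4(s_m^t)^2}+C_m^t,\qquad V_t=M\sum_m\alpha_m^2\big(1+\overline Q_m^t\big),\qquad V=\frac1T\sum_{t=0}^{T-1}V_t.$$

With the choice (3), $\overline Q_m^t$ is exactly the quantity so named in [1].

## IV. Convergence of Entropy-Adaptive Federated Learning

### A. Entropy of Quantized Updates

For $\boldsymbol\delta\ne\boldsymbol0$, let $P(j)$ be the probability that a uniformly chosen entry of $\mathsf Q(\boldsymbol\delta)$ equals $jr/s$. Set $\mathsf H(\boldsymbol\delta)=-\sum_jP(j)\ln P(j)$ and $\mathsf H(\boldsymbol0)=0$.

EA-FL differentiates $\mathsf H$ with the levels held fixed. If $\boldsymbol\delta[d]$ lies between levels $j$ and $j+1$, increasing it moves mass from $P(j)$ to $P(j+1)$ at rate $s/(rD)$. The entropy gradient is therefore

$$\boldsymbol e(\boldsymbol\delta)[d]=\frac s{rD}\ln\frac{P(j)}{P(j+1)}.\tag{4}$$

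An entry lying on a level may use either adjacent interval within $[-r,r]$. At the origin we take $\boldsymbol e(\boldsymbol0)=\boldsymbol0$. Since the origin minimizes $\mathsf H$, this is the only value consistent with the treatment of $\mathsf H$ as a smooth function in [1].

**Remark 1.** *The normalization in (4) is that of the gradient computed in [1, Appendix A], from which the constants in [1] are derived. For the total entropy $D\mathsf H$ of [1, Eq. (14)], replace $\lambda$ by $D\lambda$ below. Theorem 1 is unaffected.*

### B. Local Loss Functions

In round $t$, client $m$ has the loss $\mathcal L_m(\boldsymbol w)=f_m(\boldsymbol w)+\lambda\mathsf H(\boldsymbol w-\boldsymbol w^t)$, where $\lambda\ge0$. With step size $\eta>0$, its local steps are

$$\boldsymbol\delta_m^{t,\tau+1}=\boldsymbol\delta_m^{t,\tau}-\eta\big[\boldsymbol g_m^{t,\tau}+\lambda\boldsymbol e(\boldsymbol\delta_m^{t,\tau})\big],\qquad 0\le\tau<K,\tag{5}$$

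where $\boldsymbol g_m^{t,\tau}$ is a stochastic gradient of $f_m$ at $\boldsymbol w^t+\boldsymbol\delta_m^{t,\tau}$.

Let $\mathcal L=\sum_m\alpha_m\mathcal L_m$. Because $\mathsf H$ and $\boldsymbol e$ vanish at the origin,

$$\mathcal L(\boldsymbol w^t)=f(\boldsymbol w^t),\qquad\nabla\mathcal L(\boldsymbol w^t)=\nabla f(\boldsymbol w^t).\tag{6}$$

Let $\mathcal L^\star$ be the optimal value, and put $\Delta=\mathcal L(\boldsymbol w^0)-\mathcal L^\star$. As in [1], we use only that $\mathcal L^\star\le\mathcal L(\boldsymbol w^t)$ for $0\le t\le T$.

### C. Convergence Analysis

**Assumption 1:** Each $\nabla f_m$ is $L_f$-Lipschitz.

**Assumption 2:** Given the past, each stochastic gradient is unbiased and has second moment at most $\sigma_f^2$.

**Assumption 3:** Given the past, $\boldsymbol\delta_m^t$ and $\mathsf Q(\boldsymbol\delta_m^t)$, the error $\boldsymbol n_m^t$ has mean zero and second moment at most $C_m^t\|\boldsymbol\delta_m^t\|_\infty^2$.

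**Assumption 4:** There are constants $\kappa>0$ and $\mathsf P_0\in(0,1]$ such that, almost surely, every $\boldsymbol\delta_m^{t,\tau}$ with $1\le\tau<K$ satisfies $s/r\le\kappa$ and $\min_jP(j)\ge\mathsf P_0$.

The first two assumptions are those of [1]. The third is its channel model, which holds automatically on error-free links and is examined in Section V. The fourth defines the constants $\kappa$ and $\mathsf P_0$ in its theorems, and imposes nothing when $K=1$. Put

$$G=\frac{\lambda\kappa|\ln\mathsf P_0|}{\sqrt D},\qquad S=\sigma_f^2+G^2,\qquad L_h=\frac{2\kappa^2}{\mathsf P_0D^{3/2}},\qquad L=L_f+\lambda L_h,$$

and let $A_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\boldsymbol w^t)\|^2$. In this notation, the two bounds of [1] are

$$A_T\le\frac\Delta{T\eta}+L\eta SV\qquad(K=1),\tag{7}$$

$$A_T\le\frac{2\Delta}{T\eta K}+2KL\eta SV+\frac{2K^2-3K+1}3L^2\eta^2SM\sum_m\alpha_m^2\qquad(K>1).\tag{8}$$

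**Theorem 1** (for $K=1$)**.** *Under Assumptions 1–3, for every $\eta>0$,*

$$A_T\le\frac\Delta{T\eta}+\frac12L_f\eta\sigma_f^2V.$$

*Since $L_f\le L$ and $\sigma_f^2\le S$, this implies (7).*

*Proof.* By (2) and Assumption 3, given $\boldsymbol\delta_m^t$ and the past, $\widetilde{\mathsf Q}(\boldsymbol\delta_m^t)$ has mean $\boldsymbol\delta_m^t$ and second moment at most $(1+\overline Q_m^t)\|\boldsymbol\delta_m^t\|^2$. Let $\boldsymbol u=\boldsymbol w^{t+1}-\boldsymbol w^t$. Assumption 1 and the Cauchy–Schwarz inequality give

$$f(\boldsymbol w^{t+1})\le f(\boldsymbol w^t)+\langle\nabla f(\boldsymbol w^t),\boldsymbol u\rangle+\frac{L_f}2\|\boldsymbol u\|^2,\qquad\|\boldsymbol u\|^2\le M\sum_m\alpha_m^2\|\widetilde{\mathsf Q}(\boldsymbol\delta_m^t)\|^2.$$

Thus, for any $K$, if $\mathbb E_t\|\boldsymbol\delta_m^t\|^2\le\rho^2$ for all $m$, then

$$\mathbb E_tf(\boldsymbol w^{t+1})\le f(\boldsymbol w^t)+\Big\langle\nabla f(\boldsymbol w^t),\sum_m\alpha_m\mathbb E_t\boldsymbol\delta_m^t\Big\rangle+\frac{L_f}2\rho^2V_t.\tag{9}$$

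For $K=1$ we have $\boldsymbol\delta_m^t=-\eta\boldsymbol g_m^{t,0}$. The inner product is then $-\eta\|\nabla f(\boldsymbol w^t)\|^2$, and we may take $\rho=\eta\sigma_f$. Take expectations, sum over $t$, divide by $T\eta$, and use (6). □

For $K>1$, the entropy perturbs the later local steps. The next lemma bounds this perturbation and compares it with $L_h$, which for us is only a number.

**Lemma 1.** *If $\boldsymbol\delta$ satisfies $s/r\le\kappa$ and $\min_jP(j)\ge\mathsf P_0$, then*

$$\lambda\|\boldsymbol e(\boldsymbol\delta)\|\le G\le\lambda L_h\Big(1+\frac D{4s^2}\Big)\|\boldsymbol\delta\|.$$

*Proof.* See Appendix A. □

**Theorem 2** (for $K>1$)**.** *Under Assumptions 1–4, for every $\eta>0$,*

$$A_T\le\frac\Delta{T\eta K}+\big[(2K-1)L_f+\lambda L_h\big]\eta SV.$$

*Since the bracket is at most $2KL$, this implies (8).*

*Proof.* Let $\sigma=\sigma_f+G$, so that $\sigma^2\le2S$. By Lemma 1, each step in (5) has root-mean-square length at most $\eta\sigma$. The triangle inequality gives $\mathbb E_t\|\boldsymbol\delta_m^{t,\tau}\|^2\le(\tau\eta\sigma)^2$, so (9) holds with $\rho=K\eta\sigma$. Summing (5) and using Assumptions 1 and 2, we also get

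$$\big\|\mathbb E_t\boldsymbol\delta_m^t+\eta K\nabla f_m(\boldsymbol w^t)\big\|\le\eta\sum_{\tau=0}^{K-1}(L_f\tau\eta\sigma+G)=\eta K\Big(\frac{K-1}2L_f\eta\sigma+G\Big).$$

Jensen's inequality gives $\|\nabla f(\boldsymbol w^t)\|\le\sigma_f\le\sigma$. Substituting into (9) and dividing by $\eta K$ yields

$$\|\nabla f(\boldsymbol w^t)\|^2\le\frac{f(\boldsymbol w^t)-\mathbb E_tf(\boldsymbol w^{t+1})}{\eta K}+L_f\eta S(K-1+KV_t)+\sigma_fG.\tag{10}$$

Choose a client $m$ with the smallest $\overline Q_m^t$. Since $M\sum_i\alpha_i^2\ge1$, we have $V_t\ge1+\overline Q_m^t\ge1$. Apply Lemma 1 to $\boldsymbol\delta_m^{t,1}=-\eta\boldsymbol g_m^{t,0}$ and take expectations to obtain $G\le\lambda L_hV_t\eta\sigma_f$. The last two terms of (10) therefore total at most $[(2K-1)L_f+\lambda L_h]\eta SV_t$. Take expectations, average over $t$, and use (6). □

**Remark 2.** *Avoiding smoothness of $\mathsf H$ also closes a gap in [1]. When an entry crosses an interior level $j$, the expression (4) jumps unless $P(j)^2=P(j-1)P(j+1)$. Hence $\boldsymbol e$ is in general not Lipschitz.*

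**Remark 3.** *For bounded $V$ and $\eta=T^{-1/2}$, Theorem 1 gives the rate $\mathcal O(T^{-1/2})$ for every $\lambda$. For $K>1$, Assumption 4 at $\tau=1$ forces $\kappa\eta\sigma_f\ge1$. Thus $\kappa$ cannot be held fixed as $\eta\to0$, either in Theorem 2 or in (8).*

## V. Binary Symmetric Channels

In [1, Lemma 2], unbiased decoding is asserted for a BSC, but only the variance is treated in the proof. The assertion is false in general, and so are the bounds built on it.

**Proposition 1.** *Fix $K\ge1$ and $p\in(0,1/2)$. Let $\eta=T^{-1/2}$ and $\lambda=\eta^2$. There is a problem satisfying Assumptions 1, 2 and 4, with one error-free client and one client whose index bits cross a BSC with flip probability $p$ and are decoded as received, for which $A_T\to2$ as $T\to\infty$. The right-hand sides of (7) and (8), computed with (3), tend to zero.*

*Proof.* See Appendix B. □

No proof can therefore give (7) or (8) for plain decoding over a BSC. Our argument does cover that case, at the cost of an error floor.

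**Proposition 2.** *Replace Assumption 3 by the following condition: every decoded entry lies in $[-r,r]$ and differs from the transmitted entry with conditional probability at most $\varepsilon$. Then Theorems 1 and 2 hold with $C_m^t=\varepsilon D$ after adding $2\varepsilon\sqrt D\,\sigma_f(\sigma_f+G)$ to their displayed bounds. For $K=1$, the term $G$ may be omitted.*

*Proof.* Each entry of $\boldsymbol n_m^t$ has conditional mean at most $2\varepsilon r$ in absolute value. Decoding raises the second moment of each entry by at most $\varepsilon r^2$. Since $r\le\|\boldsymbol\delta_m^t\|$ and $\|\nabla f(\boldsymbol w^t)\|\le\sigma_f$, inequality (9) holds with the extra term $2\varepsilon\sqrt D\,\sigma_f\rho$. The rest of each proof is unchanged. □

**Remark 4.** *If $p<1/2$ is known and $r$ arrives intact, the standard debiasing of randomized response [10], [11] removes the floor for fixed-length coding. Send level $j$ as the $(q+1)$-bit integer $j+s$, and replace each received bit $y$ by $(y-p)/(1-2p)$. These estimates are independent and unbiased, with variance $\nu=p(1-p)/(1-2p)^2$. Summing them with weights $2^i$ gives Assumption 3 with $C_m^t=\nu D(4^{q+1}-1)/(3s^2)$.*

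## VI. Conclusion

Under the zero-mean channel model of [1], both convergence bounds for EA-FL follow, with smaller constants, from the descent inequality (9) for the unregularized loss. The entropy is irrelevant for one local step and needs only Lemma 1 for several. Over a BSC with plain decoding the published bounds fail, and the same argument gives valid replacements.

## Appendix A: Proof of Lemma 1

By (4), each entry of $\boldsymbol e(\boldsymbol\delta)$ is at most $\kappa|\ln\mathsf P_0|/D$ in absolute value. This gives the first inequality.

For the second, put $\omega=D/(4s^2)$. The top level $r$ has probability at least $\mathsf P_0$, so (2) gives

$$(1+\omega)\|\boldsymbol\delta\|^2\ge\mathbb E\|\mathsf Q(\boldsymbol\delta)\|^2\ge D\mathsf P_0r^2.$$

Multiply by $1+\omega\ge D/(4s^2)$, take square roots, and use $r/s\ge1/\kappa$ to get $(1+\omega)\|\boldsymbol\delta\|\ge D\sqrt{\mathsf P_0}/(2\kappa)$. Since $\sqrt x\ge\ln x$ for $x\ge1$,

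$$L_h(1+\omega)\|\boldsymbol\delta\|\ge\frac\kappa{\sqrt{D\mathsf P_0}}\ge\frac{\kappa|\ln\mathsf P_0|}{\sqrt D}.$$

Multiplying by $\lambda$ completes the proof. □

## Appendix B: Proof of Proposition 1

Take $D=3$, $q=1$, $\alpha_1=\alpha_2=1/2$, $\boldsymbol w^0=\boldsymbol0$ and exact gradients. Client 1 has the noisy link. Its magnitude indices are single bits, and its range and signs arrive intact. Put

$$c=1-p,\qquad a=\frac{1+c}{1-c}>1,\qquad\boldsymbol v=(1,-1,0),\qquad x=\langle\boldsymbol v,\boldsymbol w\rangle,\qquad\varphi(x)=\sqrt{1+x^2}.$$

Let $f_1=\varphi(x)+ax$ and $f_2=\varphi(x)-ax$, so that $f=\varphi(x)\ge1$. Assumptions 1 and 2 hold because $|\varphi'|<1$ and $0<\varphi''\le1$. The implied constants below depend only on $p$ and $K$.

A nonzero multiple of $\boldsymbol v$ is quantized exactly and has $P$ uniform on the three levels, so its entropy gradient is zero. By induction, every local step is $-\eta(\varphi'\pm a)\boldsymbol v$, and all steps of a given client point the same way. Assumption 4 thus holds, even at $\tau=K$, with $\mathsf P_0=1/3$ and $\kappa=1/(\eta(a-1))$. As $\lambda=\eta^2$, both $L$ and $S$ stay bounded. The right-hand sides of (7) and (8) are therefore $\mathcal O(T^{-1/2})$.

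A flipped index bit turns a nonzero entry into zero, and the third entry does not affect $x$. The channel therefore multiplies the mean contribution of client 1 to $x$ by $c$. Writing $x_t=\langle\boldsymbol v,\boldsymbol w^t\rangle$, we have $|x_{t+1}-x_t|=\mathcal O(\eta)$ and

$$\begin{aligned}\mathbb E_t[x_{t+1}-x_t]&=-\eta K\big[c(\varphi'(x_t)+a)+\varphi'(x_t)-a\big]+\mathcal O(\eta^2)\\&=\eta K(1+c)\big(1-\varphi'(x_t)\big)+\mathcal O(\eta^2).\end{aligned}$$

The function $F(x)=\varphi(x)-x$ is positive, with $|F'|\le2$ and $F''\le1$. Hence

$$\mathbb E_tF(x_{t+1})\le F(x_t)-\eta K(1+c)\big(1-\varphi'(x_t)\big)^2+\mathcal O(\eta^2).$$

Summing gives $\frac1T\sum_t\mathbb E(1-\varphi'(x_t))^2=\mathcal O(T^{-1/2})$. Since $\|\nabla f(\boldsymbol w^t)\|^2=2\varphi'(x_t)^2$, it follows that $A_T\to2$.

If the sign bits also cross the BSC, the same proof applies with $c=(1-p)(1-2p)$. □
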